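# Causal Effect Identification and Inference with Endogenous Exposures and Arbitrary Exogenous Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an exposure is endogenous and no auxiliary variable is available, its effect can sometimes be recovered from the tail of the outcome. Wang and Miao (2024) proved this for an additive error that is light-tailed and satisfies a bounded density ratio condition. We show that only the endogenous component of the error needs a light tail. The rest may be independent noise with any unknown distribution. We also weaken the density ratio condition and give a necessary and sufficient condition on the tail envelope for identification. An extension allows symmetric noise whose distribution changes arbitrarily with the exposure. Under a bounded density ratio, we construct an estimator that adapts to the unknown tail weight, and we prove that its rates are minimax optimal.

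## 1 Introduction

Unmeasured confounding, selection and measurement error all make an exposure dependent on the structural error. The usual remedies require instruments (Newey and Powell, 2003) or confounder proxies (Miao et al., 2018). Wang and Miao (2024) found a route that needs neither. If the additive error is light-tailed and its conditional densities are comparable across exposure levels, then the causal effect is the limit of a contrast between extreme conditional quantiles. Their tail condition applies to the whole error, so it fails once the outcome contains heavy-tailed noise, even noise unrelated to the exposure. Their estimator remains biased in a simulation with $t$-distributed noise, which they read as evidence that a light-tailed error is necessary.

This paper shows that such noise does not prevent identification. We write the error as an endogenous component plus independent noise, and we restrict only the upper tail of the endogenous component. The noise needs no moments, density or symmetry, and its characteristic function may have zeros. The resulting model contains that of Wang and Miao (2024), as well as their heavy-tailed simulation design. Their density ratio bound is replaced by a weaker comparison of tail probabilities. We prove that a tail envelope identifies the effect exactly when it is not bounded below by an exponential function. When both tails of the endogenous component are controlled, the error may further contain symmetric noise with arbitrary heteroscedasticity.

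The identification argument leads to an estimator based on empirical characteristic functions. We give a non-asymptotic error bound, confidence sets and matching minimax lower bounds. For a sub-Gaussian endogenous component, the optimal rate is $(\log n)^{-1/2}$ without noise and $(\log\log n/\log n)^{1/2}$ with unknown noise. If only its upper tail is sub-Gaussian, the optimal rate with noise is $(\log n)^{-1/3}$. Section 2 treats identification and Section 3 treats estimation. Proofs are in the Appendix.

## 2 Identification with a Light-Tailed Endogenous Component

Let $X$ be a $d$-dimensional exposure, discrete or continuous, and suppose that
$$Y=f_0(X)+\epsilon \tag{1}$$
with $f_0$ unknown. Fix distinct exposure levels $x,x_0$ and write $\theta=f_0(x)-f_0(x_0)$. As in Wang and Miao (2024), conditional laws are regarded as given at each exposure level. A set of assumptions *identifies* $\theta$ if any two specifications that satisfy them, and give the same conditional laws of $Y$ at $x$ and $x_0$, have the same $\theta$.

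For a finite signed measure $\mu$ on $\mathbb R$, let $M_\mu(z)=\int e^{zu}\,d\mu(u)$ and $\phi_\mu(s)=M_\mu(is)$. For a law $P$, let $\bar P(t)=P\{(t,\infty)\}$. Put $\phi_x(s)=E(e^{isY}\mid X=x)$. Convolution is denoted by $*$, and the positive constants $c,C$ may differ between occurrences.

Theorem 1 of Wang and Miao (2024) assumes that
$$P(\epsilon>t)=o\{P(\epsilon>t-\Delta)\}\ \text{ for all }\Delta>0,\qquad 0<c_x\le \frac{p_{\epsilon\mid X}(e\mid x)}{p_\epsilon(e)}\le C_x\ \text{ for all }e,x. \tag{2}$$
To state our assumptions, write $P\simeq Q$ if for every $\Delta>0$ there is a finite $C_\Delta$ such that
$$\bar P(t+\Delta)\le C_\Delta\bar Q(t)\quad\text{and}\quad \bar Q(t+\Delta)\le C_\Delta\bar P(t)\qquad\text{for all }t\in\mathbb R .$$
Let $\Psi:\mathbb R\to(0,1]$ be a nonincreasing function.

**Assumption 1 (Exogenous noise).** $\epsilon=V+\eta$, where $\eta$ is independent of $(X,V)$.

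Let $P_x$ be the law of $V$ given $X=x$, and let $\phi_\eta$ be the characteristic function of $\eta$.

**Assumption 2 (Tail overlap).** $P_x\simeq P_{x_0}$.

**Assumption 3 (Tail envelope).** $\bar P_x(t)+\bar P_{x_0}(t)=O\{\Psi(t)\}$ as $t\to\infty$.

Assumption 1 alone is no restriction, since $\eta=0$ is allowed. Its role is to exempt $\eta$ from the other two assumptions. Neither component is observed, and the decomposition need not be unique. Assumption 2 follows from a density ratio that is bounded away from zero and infinity, but it also permits mutually singular laws. The three sources of endogeneity considered by Wang and Miao (2024) provide examples. In each, the law of $\eta$ is arbitrary.

**Example 1 (Unmeasured confounder).** Let $\epsilon=g(U)+\eta$, with $\eta$ independent of $X$ and the confounder $U$ jointly, and take $V=g(U)$. If $V$ has the same finite essential supremum at both exposure levels, then Assumptions 2 and 3 hold for every $\Psi$. This covers a categorical $U$ whose categories all occur at both levels. Assumption 2 also holds if $V$ is standard normal and, at both levels, $p_{V\mid X}(v\mid\cdot)/p_V(v)=e^{o(v)}$ as $v\to\infty$.

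**Example 2 (Selection bias).** Let $X$ and $V$ be independent in the population, and let $S$ indicate selection. Suppose that $P(S=1\mid X,V)\ge c$ and that $\eta$ is independent of $(X,V,S)$. Thus selection may depend on the true outcome $f_0(X)+V$, which is recorded with error $\eta$. Assumptions 1 and 2 hold given $S=1$, and any tail envelope for $V$ in the population is inherited.

**Example 3 (Measurement error).** Let $Y=W^{\mathrm T}\theta_0+\eta$ and $X=W+U$, with $W,U,\eta$ independent. Suppose that $U$ is bounded and $W$ has a positive continuous density. Then Assumptions 1–3 hold with $V=-U^{\mathrm T}\theta_0$ and any $\Psi$.

Under Assumption 1, the noise cancels from a ratio of characteristic functions. For $s$ near zero,
$$\frac{\phi_x(s)}{\phi_{x_0}(s)}=e^{is\theta}\,\frac{\phi_{P_x}(s)}{\phi_{P_{x_0}}(s)}. \tag{3}$$
The next proposition shows that the last ratio cannot absorb a change in $\theta$, provided that
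$$\liminf_{t\to\infty}\ t^{-1}\log\Psi(t)=-\infty. \tag{4}$$

**Proposition 1.** *Suppose that (4) holds. Let $G_0\simeq G_1$ and $Q_0\simeq Q_1$ be laws whose upper tails are $O\{\Psi(t)\}$. If $\phi_{G_1}(s)\phi_{Q_0}(s)=e^{ish}\phi_{G_0}(s)\phi_{Q_1}(s)$ for all $s$ near zero, then $h=0$.*

This gives the sufficiency part of our main result.

**Theorem 1.** *Consider model (1).*

*(i) Assumptions 1–3 identify $\theta$ if and only if (4) holds. If (4) fails, a single law of $(X,Y)$ is compatible with every bounded measurable $f_0$, even when $\eta=0$ and the density ratio bound in (2) is imposed.*

*(ii) Suppose that Assumptions 1 and 2 hold and that $M_{P_x}(\lambda)$ and $M_{P_{x_0}}(\lambda)$ are finite for all $\lambda>0$. There is a unique meromorphic function $R$ on $\{\operatorname{Re}z>0\}$ that extends continuously to a segment of the imaginary axis around zero and satisfies $R(is)=\phi_x(s)/\phi_{x_0}(s)$ there. Moreover,*
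$$\theta=\lim_{\lambda\to\infty}\lambda^{-1}\log R(\lambda). \tag{5}$$

Part (ii) requires no knowledge of an envelope, and it covers every specification satisfying (2). Indeed, for each $K$, (2) gives $P(\epsilon>t)\le e^{-K}P(\epsilon>t-1)$ for large $t$. Hence $Ee^{\lambda\epsilon}<\infty$ for all $\lambda>0$, and part (ii) applies with $V=\epsilon$ and $\eta=0$.

The quantile contrast itself does not extend to this larger model. Suppose that $V$ is bounded and $\eta$ has a scaled $t$ density $p_\eta$. Since $p_\eta(t+v)/p_\eta(t)\to1$ locally uniformly in $v$, for each fixed $u$ we have
$$P(\epsilon>t+u\mid X=x)=P(\eta>t)+p_\eta(t)\{E(V\mid X=x)-u+o(1)\}\qquad (t\to\infty).$$
Taking $t$ to be an upper quantile of $\eta$ shows that the extreme quantile contrast tends to
$$\theta+E(V\mid X=x)-E(V\mid X=x_0).$$
It therefore retains all of the confounding bias. By contrast, if $V\in\{0,1\}$ and $\pi_x=P(V=1\mid X=x)\in(0,1)$, then
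$$R(\lambda)=e^{\lambda\theta}\,\frac{1-\pi_x+\pi_xe^\lambda}{1-\pi_{x_0}+\pi_{x_0}e^\lambda},$$
and (5) returns $\theta$ for any noise. The heavy-tailed simulation of Wang and Miao (2024) has a categorical confounder and independent $t$ noise, so it falls under Example 1.

If both tails of $V$ are controlled, the noise may also depend on the exposure.

**Theorem 2.** *In model (1), let $\epsilon=V+\eta+\xi$, where the three terms are independent given $X$. Suppose that the conditional law of $\eta$ does not depend on $X$, and that the conditional law of $\xi$ is symmetric about zero at each exposure level. Suppose that Assumptions 2 and 3 hold for both $V$ and $-V$. These assumptions identify $\theta$ if and only if (4) holds.*

For instance, $\xi$ may be normal at one exposure level and Cauchy at the other. Both parts of (2) then fail.

Several earlier results are closely related. D'Haultfœuille and Maurel (2013) use exponential moment conditions to identify a selection model from the tail of the outcome. The case of Theorem 1 with $\eta=0$ and $V$ bounded above is the frontier argument of Ben-Moshe and Genesove (2025), whose main treatment of noise uses panel data. Bodik and Thams (2026) obtain identification from extremes of the exposure or of one of its causes, with observed variables screening out extreme confounders. Theorem 1 uses no further variables and applies to a binary exposure.

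Cancelling unknown noise from characteristic functions is an established device; see Bonhomme and Sauder (2011) and, for symmetric noise, Delaigle and Hall (2016) and Florens et al. (2020). The closest argument to ours is that of Gassiat et al. (2022), who combine such a cancellation with analytic continuation to recover the law of a multivariate signal. Their theorem needs lighter-than-Gaussian tails in every direction and a dependence condition on the signal. Here one tail suffices, down to the exact threshold (4). The law of $V$ need not be identified, and it is tail overlap that determines $\theta$. Our proof also uses a uniqueness theorem of Levinson (1940), of which Appendix A proves the case we need.

**Remark 1.** Three further relaxations destroy identification, as shown in Appendix B.5.

- (a) The inequalities defining $\simeq$ cannot be required for just one fixed $\Delta>0$.
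- (b) In Theorem 2, the scale of the symmetric noise cannot be allowed to depend on the confounder.
- (c) The light tail must be specified. If the assumptions of Theorem 1(ii) are only known to hold for one of $V$ and $-V$, at most two values of $\theta$ are compatible with the data, and two can occur.

## 3 Estimation and Inference

### 3.1 Nonparametric Estimation

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, and write $x_1=x$. In addition to Assumption 1, we impose the following conditions.

**Condition 1.** For some $\beta\in(0,1]$ and $C_f,c_X>0$, we have $|f_0(x')-f_0(x'')|\le C_f|x'-x''|^\beta$ for all $x',x''$, and $P(|X-x_j|\le r)\ge c_Xr^d$ for $0<r\le1$ and $j=0,1$.

**Condition 2.** For some $\Gamma>1$, we have $P_{x'}\le\Gamma P_{x''}$ as measures for all $x',x''$.

**Condition 3.** $P(V\ge0)\ge1/2$, and $|\phi_\eta(s)|\ge1/2$ for $|s|\le1$.

Condition 1 covers discrete and continuous exposures and gives $|\theta|\le T:=C_f|x_1-x_0|^\beta$. Condition 2 strengthens Assumption 2 to a uniform density ratio bound. It does not require $P_x$ to be smooth in $x$. Condition 3 is a normalization: its first part is obtained by moving a constant from $V$ to $f_0$, and its second by a change of units for $Y$. We treat $\beta$, $C_f$ and $\Gamma$ as known.

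The estimator looks for a shift and a pair of light-tailed laws that approximately satisfy (3). Cross-multiplying avoids estimating the noise, as in the blind channel identification method of Xu et al. (1995) and the contrast of Gassiat et al. (2022).

Take $\ell=1$ if only the upper tail of $V$ is assumed light, and $\ell=2$ if both tails are. Define
$$\rho_1(u)=\max(u,0),\qquad \rho_2(u)=|u|,\qquad \omega_1(\lambda)=\frac1{3\lambda},\qquad \omega_2(\lambda)=\frac1{3\log(6\lambda)}.$$
Fix $0<\kappa<\min\{1/4,\beta/(2d)\}$ and put
$$\delta=n^{-\kappa},\qquad H(\lambda)=\frac{e^{-6\lambda T}\,\delta^{-\omega_\ell(\lambda)/2}}{25\Gamma},\qquad \|g\|=\frac12\int_{-1}^1|g(s)|\,ds .$$
The construction has four steps.

- Let $\hat\phi_j(s)$ be the average of $e^{isY}$ over the observations whose exposure lies in $W_j=\{x':|x'-x_j|\le n^{-1/(2d)}\}$. Set $\hat\phi_j=1$ if there are none.
- For each integer $\lambda\ge2$, let $\mathcal Q(\lambda)$ consist of the pairs of laws $(Q_0,Q_1)$ such that, for $j=0,1$,
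$$Q_j\le\Gamma Q_{1-j},\qquad Q_j\{[0,\infty)\}\ge\frac1{2\Gamma},\qquad \int e^{6\lambda\rho_\ell(u)}\,dQ_j(u)\le H(\lambda).$$
- Let $\hat\Theta(\lambda)$ be the set of $t\in[-T,T]$ for which some pair in $\mathcal Q(\lambda)$ satisfies
$$\big\|\hat\phi_1(s)\phi_{Q_0}(s)-e^{ist}\hat\phi_0(s)\phi_{Q_1}(s)\big\|<2\delta .$$
- Let $\hat\lambda$ be the largest $\lambda$ with $\hat\Theta(\lambda)\ne\emptyset$, and set $\hat\theta=\sup\hat\Theta(\hat\lambda)$. Set $\hat\theta=0$ if all the sets are empty.

The sets $\hat\Theta(\lambda)$ decrease in $\lambda$ and are empty once $H(\lambda)<1$, so $\hat\lambda$ is finite. Each event $\{\hat\Theta(\lambda)\cap(u,\infty)\neq\emptyset\}$ is an open condition on $(\hat\phi_0,\hat\phi_1)$, so $\hat\theta$ is measurable.

**Theorem 3.** *Suppose that Assumption 1 and Conditions 1–3 hold. If $Ee^{\lambda\rho_\ell(V)}<\infty$ for all $\lambda>0$, then $\hat\theta\to\theta$ in probability.*

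Since $H(\lambda)\to\infty$ as $n\to\infty$ for each fixed $\lambda$, Theorem 3 follows from the next bound.

**Lemma 1.** *Under Assumption 1 and Conditions 1–3, there is an event of probability at least $1-C(n^{\kappa-1/4}+n^{\kappa-\beta/(2d)})$, with $C$ depending only on $c_X$ and $C_f$, on which the following holds. For every integer $\lambda\ge2$ such that*
$$\Gamma\,Ee^{6\lambda\rho_\ell(V)}\le H(\lambda), \tag{6}$$
*we have $\theta\in\hat\Theta(\lambda)$ and*
$$|\hat\theta-\theta|\le\sup_{t\in\hat\Theta(\lambda)}|t-\theta|\le\frac{\log(2\Gamma^2)}{\lambda}.$$

### 3.2 Optimal Rates and Inference under Tail Bounds

Fix the constants in Conditions 1 and 2, and fix any law of $X$ allowed by Condition 1. For $a\ge1$, $L>0$ and $\ell=1,2$, let $\mathcal P_\ell$ be the class of specifications that satisfy Assumption 1, Conditions 1–3 and
$$\log Ee^{\lambda\rho_\ell(V)}\le L\lambda^a\qquad\text{for all }\lambda\ge1. \tag{7}$$
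The value $a=1$ corresponds to bounded tails and $a=2$ to sub-Gaussian tails. For comparison, let $\mathcal P_0$ consist of the members of $\mathcal P_1$ with $\eta=0$. Define
$$r_{n,0}=(\log n)^{-1/a},\qquad r_{n,1}=(\log n)^{-1/(a+1)},\qquad r_{n,2}=\Big(\frac{\log\log n}{\log n}\Big)^{1/a}.$$

**Theorem 4.** *For each $\ell\in\{0,1,2\}$, there are constants $c,C>0$ such that*
$$\lim_{n\to\infty}\inf_{\tilde\theta}\sup_{\mathcal P_\ell}P(|\tilde\theta-\theta|>Cr_{n,\ell})=0,\qquad \liminf_{n\to\infty}\inf_{\tilde\theta}\sup_{\mathcal P_\ell}P(|\tilde\theta-\theta|\ge cr_{n,\ell})\ge\frac12,$$
*where the infima are over all estimators. For $\ell=1,2$, the upper bound is attained by $\hat\theta$, which does not depend on $a$ or $L$.*

With two light tails, unknown noise costs only a power of $\log\log n$. With one light tail, it changes the exponent of $\log n$. None of the rates depends on the dimension of the exposure.

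The lower bound for $\mathcal P_0$ uses bounded errors that satisfy the assumptions of Wang and Miao (2024), so logarithmic worst-case rates are already unavoidable in their model. Ma et al. (2024) obtain a related logarithmic rate for a Gaussian mean under nonignorable missingness. Powers of $\log\log n/\log n$ arise from analytic extrapolation in the density deconvolution problems of Meister (2007) and Gassiat et al. (2022).

If $a$ and $L$ are known and $\ell\in\{1,2\}$, Lemma 1 also gives confidence sets. Let $\lambda_n$ be the largest integer $\lambda\ge2$ satisfying
$$L(6\lambda)^a+6\lambda T+\log(25\Gamma^2)\le\tfrac12\kappa\,\omega_\ell(\lambda)\log n. \tag{8}$$
Inequalities (7) and (8) imply (6), and Appendix B.7 shows that $\lambda_n\ge c/r_{n,\ell}$ for large $n$. Hence, with probability tending to one uniformly over $\mathcal P_\ell$, the set $\hat\Theta(\lambda_n)$ contains $\theta$ and has diameter at most $Cr_{n,\ell}$.

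## 4 Discussion

Identification from tails depends on the endogenous component of the error, and independent noise of any form can be added without losing it. For that component, condition (4) is the exact requirement on a tail envelope.

Our estimation results are narrower than our identification results. They require a known density ratio bound and do not cover the heteroscedastic model of Theorem 2. Checking whether $t\in\hat\Theta(\lambda)$ is a convex feasibility problem over pairs of measures. We have not studied its numerical solution, and the constants in $H(\lambda)$ are too conservative for direct use at ordinary sample sizes. By Theorem 4, faster uniform rates require more structure, and a confounder with few categories is a natural case to study.

# Appendix

## A Auxiliary Results

We use the classical Poisson inequality (see Koosis, 1988). If $F$ is bounded and continuous on $\{\operatorname{Re}z\ge0\}$ and analytic in its interior, then for $r>0$,
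$$\log|F(r+is)|\le\frac1\pi\int_{\mathbb R}\frac{r\log|F(iv)|}{r^2+(s-v)^2}\,dv. \tag{A.1}$$
For a function with the same properties on the strip $\{0\le\operatorname{Re}z\le2\lambda\}$, its counterpart is
$$\log|F(\lambda)|\le\int_{\mathbb R}\frac{\log|F(iv)|+\log|F(2\lambda+iv)|}{4\lambda\cosh\{\pi v/(2\lambda)\}}\,dv. \tag{A.2}$$

Let $\Pi_j$ be the Legendre polynomials. They satisfy $|\Pi_j|\le1$ on $[-1,1]$ and $\frac12\int_{-1}^1\Pi_j\Pi_k=1\{j=k\}/(2j+1)$. Laplace's formula $\Pi_j(z)=\pi^{-1}\int_0^\pi(z+\sqrt{z^2-1}\cos u)^j\,du$ gives
$$|\Pi_j(z)|\le(3|z|)^j\quad(z\in\mathbb C,\ |z|\ge1),\qquad |\Pi_j(1+y)|\le e^{j\sqrt{2y}}\quad(y\ge0). \tag{A.3}$$
For the second bound, write $1+y=\cosh v$ with $0\le v\le\sqrt{2y}$. The $j$th Legendre coefficient of a polynomial $p$ has modulus at most $(2j+1)\|p\|$. Hence, if $p$ has degree less than $N$,
$$|p(z)|\le N^2(3|z|)^{N-1}\|p\|\qquad(|z|\ge1). \tag{A.4}$$

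The first lemma is a special case of Levinson's theorem; see Koosis (1988, Chapter VII).

**Lemma A.1.** *Let $\mu$ be a finite signed measure with $\liminf_{t\to\infty}t^{-1}\log|\mu|\{(t,\infty)\}=-\infty$. If $\phi_\mu=0$ on $[-\alpha,\alpha]$ for some $\alpha>0$, then $\mu=0$.*

*Proof.* We may assume that $|\mu|(\mathbb R)\le1$. Choose $1\le t_k\to\infty$ and $0<K_k\to\infty$ with $|\mu|\{(t_k,\infty)\}\le e^{-K_kt_k}$, and set
$$F_k(z)=\int_{u\le t_k}e^{z(u-t_k)}\,d\mu(u).$$
Then $|F_k|\le1$ on the closed right half-plane, and $|F_k(iv)|\le e^{-K_kt_k}$ for $|v|\le\alpha$. For any real $s$, (A.1) with $r=1/t_k$ gives
$$\log|F_k(1/t_k+is)|\le-\frac{2\alpha K_k}{\pi\{1+(|s|+\alpha)^2\}}\to-\infty .$$
On the other hand, dominated convergence gives
$$|F_k(1/t_k+is)|=e^{-1}\Big|\int_{u\le t_k}e^{u/t_k}e^{isu}\,d\mu(u)\Big|\to e^{-1}|\phi_\mu(s)|.$$
Thus $\phi_\mu$ vanishes everywhere. ∎

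**Lemma A.2.** *Let $\lambda\ge2$. For $\ell=1$, let $F$ be continuous on the strip $\{0\le\operatorname{Re}z\le2\lambda\}$ and analytic in its interior. For $\ell=2$, let $F$ be analytic on the disc $\{|z|<6\lambda\}$. If $|F|\le1$ on its domain and $\sigma=\|F(is)\|$, then $|F(\lambda)|\le25\,\sigma^{\omega_\ell(\lambda)}$.*

*Proof.* Let $\ell=1$. The numerator in (A.2) is nonpositive. For $|v|\le1$, the denominator is at most $4\lambda\cosh(\pi/4)<6\lambda$. By Jensen's inequality,
$$\log|F(\lambda)|\le\frac1{6\lambda}\int_{-1}^1\log|F(iv)|\,dv\le\frac{\log\sigma}{3\lambda}.$$

Let $\ell=2$. If $\sigma=0$, then $F=0$. Otherwise, choose the integer $N\ge1$ with $(6\lambda)^{-N}<\sigma\le(6\lambda)^{1-N}$, and let $p$ be the Taylor polynomial of $F$ at zero of degree $N-1$. The $j$th Taylor coefficient has modulus at most $(6\lambda)^{-j}$. Hence $|F-p|\le(6\lambda)^{1-N}$ on the closed unit disc, and $|F(\lambda)-p(\lambda)|\le2^{-N}$. In particular, $\|p(is)\|\le2(6\lambda)^{1-N}$. Applying (A.4) to $s\mapsto p(is)$ at $s=-i\lambda$ gives $|p(\lambda)|\le4N^22^{-N}$. Therefore
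$$|F(\lambda)|\le5N^22^{-N}\le25e^{-N/3}\le25\,\sigma^{\omega_2(\lambda)},$$
where we used $\sup_{N>0}N^2e^{-N(\log2-1/3)}<5$. ∎

## B Proofs

### B.1 Proof of Examples 1–3

In Example 1, let $v^*$ be the common essential supremum. For $t\ge v^*-\Delta$, we have $\bar P_x(t+\Delta)=0$. For smaller $t$, we have $\bar P_{x_0}(t)\ge\bar P_{x_0}(v^*-\Delta)>0$. This gives one inequality in Assumption 2, and the other follows by symmetry.

In the normal case, $p_{V\mid X}(v+\Delta\mid x)/p_{V\mid X}(v\mid x_0)=e^{-\Delta v+o(v)}\le1$ for all $v$ beyond some $t_0$. Hence $\bar P_x(t+\Delta)\le\bar P_{x_0}(t)/\bar P_{x_0}(t_0)$ for all $t$, and the reverse comparison is symmetric.

In Example 2, the law of $V$ given $X=x$ and $S=1$ has density in $[c,1/c]$ relative to its population law. In Example 3, the law of $U$ given $X=x$ has density proportional to $p_W(x-u)$ relative to its marginal law. This function is bounded away from zero and infinity on the support of $U$. ∎

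### B.2 Proof of Proposition 1

The relation $\simeq$ is transitive, by applying its definition twice with $\Delta/2$. It is preserved under convolution with a common law, by integrating the defining inequalities. Thus $A=G_1*Q_0$ and $B=G_0*Q_1$ satisfy $A\simeq B$. By the union bound, their upper tails are $O\{\Psi(t/2)\}$.

Let $B_h$ be the translate of $B$ by $h$, and let $\mu=A-B_h$. Then $\phi_\mu$ vanishes near zero and $|\mu|\{(t,\infty)\}=O\{\Psi(t/3)\}$. By (4) and Lemma A.1, $A=B_h$.

Suppose that $h\ne0$. After exchanging $A$ and $B$ if necessary, we may take $h>0$. Tail overlap with $\Delta=h/2$ gives a constant $C\ge1$ such that
$$\bar B(t-h/2)=\bar A(t+h/2)\le C\bar B(t)\qquad\text{for all }t.$$
Choose $t_0$ with $\bar B(t_0)>0$. Iteration gives $\bar B(t_0+kh/2)\ge C^{-k}\bar B(t_0)$ for all integers $k\ge0$. Since $\bar B$ is monotone,
$$\liminf_{t\to\infty}t^{-1}\log\bar B(t)\ge-2h^{-1}\log C .$$
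This contradicts (4), because $\bar B(t)=O\{\Psi(t/2)\}$. ∎

### B.3 Proof of Theorem 1

(i) Suppose that (4) holds. Let a second specification have effect $\theta'$ and conditional laws $P'_x,P'_{x_0}$, and let it give the same conditional laws of $Y$. By (3), for $s$ near zero,
$$\phi_{P_x}(s)\phi_{P'_{x_0}}(s)=e^{is(\theta'-\theta)}\phi_{P_{x_0}}(s)\phi_{P'_x}(s).$$
Proposition 1 gives $\theta'=\theta$.

If (4) fails, there is a $K>0$ such that $\Psi(t)\ge e^{-Kt}$ for large $t$. Let $Y$ be independent of $X$ with density $Ke^{-K|y|}/2$. For any bounded measurable $f_0$, put $V=Y-f_0(X)$ and $\eta=0$. All conditional densities of $V$ lie between two positive multiples of $e^{-K|v|}$. Hence Assumptions 1–3 and the density ratio bound in (2) hold.

(ii) The functions $M_{P_x}$ and $M_{P_{x_0}}$ are analytic on the right half-plane, continuous on its closure and equal to one at zero. By (3), the function
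$$R(z)=e^{z\theta}M_{P_x}(z)/M_{P_{x_0}}(z)$$
has the stated properties. The difference of two such functions is analytic on a small half-disc centered at zero and extends continuously by zero to its diameter. Schwarz reflection and the identity theorem show that it vanishes identically.

For any law $P$ and $\lambda>0$, we have $M_P(\lambda)=\lambda\int e^{\lambda t}\bar P(t)\,dt$. Assumption 2 therefore yields
$$|\log M_{P_x}(\lambda)-\log M_{P_{x_0}}(\lambda)|\le\lambda\Delta+\log C_\Delta .$$
Divide by $\lambda$, let $\lambda\to\infty$, and then let $\Delta\to0$ to obtain (5). ∎

### B.4 Proof of Theorem 2

Let $P^-$ denote the reflection of $P$ about zero. Put $G_1=P_x*P_{x_0}^-$ and $G_0=P_{x_0}*P_x^-$. Then $G_1\simeq G_0$, and both laws have upper tails $O\{\Psi(t/2)\}$. The conditional characteristic functions of $\xi$ are even, so for $s$ near zero,
$$\frac{\phi_x(s)\phi_{x_0}(-s)}{\phi_x(-s)\phi_{x_0}(s)}=e^{2is\theta}\,\frac{\phi_{G_1}(s)}{\phi_{G_0}(s)}.$$
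If $\Psi$ satisfies (4), so does $\Psi(\cdot/2)$. Proposition 1 then identifies $2\theta$ as in B.3. For the converse, the Laplace example in B.3 satisfies the assumptions for both $V$ and $-V$, with $\xi=0$. ∎

### B.5 Proof of Remark 1

(a) Let $Y\sim N(0,1)$ be independent of $X$, and put $V=Y-f_0(X)$. The overlap inequalities for a fixed $\Delta$ hold with $C_\Delta=1$ whenever $|\theta|\le\Delta$.

(b) Let $|f_0|\le1/2$. Given $X=x$, draw $V+i\sigma$ from harmonic measure on the circle $|w-2i|=1$, seen from the point $2i-f_0(x)$. Its density relative to the uniform law lies in $[1/3,3]$, so the confounder $(V,\sigma)$ is bounded and has bounded density ratios. Let $\epsilon=V+\sigma Z$, with $Z$ an independent standard Cauchy variable. The Cauchy density with location $v$ and scale $\sigma$ is harmonic in $v+i\sigma$. Hence $\epsilon$ given $X=x$ is Cauchy with location $-f_0(x)$ and scale 2, and the law of $(X,Y)$ does not depend on $f_0$.

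(c) Theorem 1(ii), applied to $Y$ and to $-Y$, leaves at most one value for each tail. Now let $Y=E_1-E_2+XZ$, where $E_1,E_2$ are standard exponential, $X,Z$ are Bernoulli$(1/2)$, and all four are independent. The choice $\eta=E_1$, $V=-E_2+X(Z-1)$ has effect one, and $V$ has upper endpoint zero at both exposure levels. The choice $\eta=-E_2$, $V=E_1+XZ$ has effect zero, and $V$ has lower endpoint zero at both levels. ∎

### B.6 Proof of Lemma 1

Let $G_j$ be the law of $V$ given $X\in W_j$, and let $P_V$ be its marginal law. Averaging Condition 2 gives $G_j\le\Gamma G_{1-j}$ and $\Gamma^{-1}P_V\le G_j\le\Gamma P_V$. Define
$$\psi_j(s)=e^{isf_0(x_j)}\phi_{G_j}(s)\phi_\eta(s).$$
The number $n_j$ of observations in $W_j$ is binomial with mean at least $c_X\sqrt n$. By Chebyshev's inequality, $P(n_j<c_X\sqrt n/2)\le4/(c_X\sqrt n)$. For $n_j\ge1$ and $|s|\le1$, Condition 1 gives
$$E\{|\hat\phi_j(s)-\psi_j(s)|\mid n_j\}\le n_j^{-1/2}+C_fn^{-\beta/(2d)} .$$
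By Markov's inequality, the event $\max_j\|\hat\phi_j-\psi_j\|<\delta$ has the stated probability. We work on this event.

Let $\lambda$ satisfy (6). Then $(G_0,G_1)\in\mathcal Q(\lambda)$. Since $\psi_1\phi_{G_0}=e^{is\theta}\psi_0\phi_{G_1}$, we have $\theta\in\hat\Theta(\lambda)$. Consequently $\hat\lambda\ge\lambda$, and $\hat\theta$ lies in the closure of $\hat\Theta(\lambda)$.

Take any $t\in\hat\Theta(\lambda)$, with an associated pair $(Q_0,Q_1)$. Then $\|\psi_1\phi_{Q_0}-e^{ist}\psi_0\phi_{Q_1}\|<4\delta$. Put $A=G_1*Q_0$ and $B=G_0*Q_1$. Condition 3 gives
$$\|\phi_A-e^{is(t-\theta)}\phi_B\|\le8\delta .$$
Let $h=|t-\theta|\le2T$, and exchange $A$ and $B$ if $t>\theta$. The function $F(z)=M_A(z)-e^{-zh}M_B(z)$ then satisfies $\|F(is)\|\le8\delta$. The constraints defining $\mathcal Q(\lambda)$ give
$$M_A(\lambda)\ge\frac1{4\Gamma^2},\qquad M_B(\lambda)\le\Gamma^2M_A(\lambda).$$

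Write $\omega=\omega_\ell(\lambda)\le1/6$. On the domain in Lemma A.2, $F$ has the required regularity and $|M_A|,|M_B|\le H(\lambda)^2$. Therefore
$$|F|\le K:=2H(\lambda)^2e^{12\lambda T}=\frac{2\delta^{-\omega}}{625\Gamma^2}.$$
Also $K\ge2$, by (6). Applying Lemma A.2 to $F/K$ gives
$$|F(\lambda)|\le25K(4\delta)^\omega\le\frac{2\cdot4^{1/6}}{25\Gamma^2}<\frac1{8\Gamma^2}\le\frac{M_A(\lambda)}2 .$$
It follows that $M_A(\lambda)/2\le e^{-\lambda h}M_B(\lambda)\le\Gamma^2e^{-\lambda h}M_A(\lambda)$. Hence $h\le\log(2\Gamma^2)/\lambda$. ∎

### B.7 Proof of Theorem 4

**Upper bounds.** Let $\ell\in\{1,2\}$ and $\lambda=\lfloor c/r_{n,\ell}\rfloor$. The left side of (8) is at most $C\lambda^a$. For large $n$, we have $\lambda^{a+1}\le c^{a+1}\log n$ if $\ell=1$, and $\lambda^a\log(6\lambda)\le c^a\log n$ if $\ell=2$. Thus (8) holds when $c$ is small, and Lemma 1 gives the result.

For $\ell=0$, define $\lambda$ by $L(2\lambda)^a=(\log n)/4$. Let $\hat M_j$ be the average of $e^{\lambda Y}$ over the observations in $W_j$, and let $M=Ee^{\lambda V}\ge1/2$. For large $n$, we have $\lambda|f_0-f_0(x_j)|\le1$ on $W_j$. Given $X\in W_j$, the variable $e^{\lambda\{Y-f_0(x_j)\}}$ therefore has mean in $[M/(e\Gamma),e\Gamma M]$ and second moment at most $e^2\Gamma n^{1/4}$.

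By Chebyshev's inequality and the bound on $n_j$ in B.6, both averages lie within a factor two of their means with probability $1-O(n^{-1/4})$. On that event,
$$|\lambda^{-1}\log(\hat M_1/\hat M_0)-\theta|\le2\log(2e\Gamma)/\lambda\le Cr_{n,0}.$$

**Lower bounds.** We use two hypotheses and moment matching, a standard technique (see Cai and Low, 2011). We start from a density whose small translates are comparable, remove its far tail, and restore the lost moments on an interval.

*Step 1: the base density.* Let $c_1>0$ be a small constant, chosen in Step 3.

For $\ell=0$, take $N=\lceil\log n\rceil$. For $\ell=2$, take $N=\lceil2a\log n/\log\log n\rceil$. In both cases, set
$$b=c_1N^{-1/a},\quad m=8Nb,\quad I=[-Nb,Nb],\quad J=[-m,m],\quad p(y)=\frac{e^{-|y|/b}}{2b}.$$
For $\ell=1$, take $N=\lceil2\log n\rceil$ and set
$$b=c_1N^{-1/(a+1)},\quad m=320Nb^2,\quad I=[-N/20,0],\quad J=(-\infty,m],$$
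$$p(y)=\frac2{5b}e^{-y/b}\quad(y\ge0),\qquad p(y)=\frac2{5b}\Big(1+\frac{|y|}{3b}\Big)^{-3}\quad(y<0).$$
In every case, $b$ has the order of $r_{n,\ell}$, $p$ is a probability density, and $\log p$ is Lipschitz with constant $1/b$. Put $t_n=(b\log\Gamma)/4$. For $u\in[0,t_n]$, the density $p_u(y)=p(y+u)$ satisfies $\Gamma^{-1/4}\le p_u/p\le\Gamma^{1/4}$.

*Step 2: moment matching.* Let $y\mapsto\tilde y$ be the increasing affine map that sends $I$ onto $[-1,1]$. Define
$$k_u(v)=\frac{1_I(v)}{|I|}\sum_{j<N}(2j+1)\Pi_j(\tilde v)\int_{J^c}\Pi_j(\tilde y)p_u(y)\,dy,\qquad \mu_u=k_u-p_u1_{J^c}.$$
By orthogonality, $\int v^j\mu_u(v)\,dv=0$ for $0\le j<N$.

We claim that $|\Pi_j(\tilde y)|\le e^{|y|/(2b)}$ for $y\in J^c$ and $j<N$. If $\ell\ne1$, then $|\tilde y|=|y|/(Nb)\ge8$, so $3|\tilde y|\le e^{|\tilde y|/2}$ and (A.3) applies. If $\ell=1$, then $\tilde y=1+40y/N$. In this case (A.3) gives the bound $e^{\sqrt{80Ny}}$, and $\sqrt{80Ny}\le y/(2b)$ for $y\ge m$. The claim yields
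$$\zeta_N:=\sup_{u\in[0,t_n]}\sup_{v\in I}\frac{|k_u(v)|}{p(v)}\le\frac{CN^2e^{-m/(2b)}}{|I|\min_Ip}\le\begin{cases}CNe^{-3N},&\ell\ne1,\\ CN^4b^{-2}e^{-160Nb},&\ell=1.\end{cases}$$
Both bounds tend to zero, since $b\ge c_1N^{-1/2}$ when $\ell=1$. For large $n$, the function $g_u=p_u+\mu_u$ is therefore a probability density that vanishes outside $J$ and satisfies
$$\Gamma^{-1/2}\le g_u/p\le\Gamma^{1/2}\quad\text{on }J. \tag{B.1}$$

*Step 3: two specifications.* Let $w(x')=\min\{1,|x'-x_0|/|x_1-x_0|\}$, and take either $f_0=0$ or $f_0=t_nw$. The two effects are $0$ and $t_n$. Given $X=x'$, let $V$ have density $g_{f_0(x')}$. For $\ell=0$, put $\eta=0$. Otherwise, let $\eta$ be independent of $(X,V)$ with density
$$\gamma(y)=\frac3{2\pi}\Big(\frac{\sin y}y\Big)^4 .$$
This density is symmetric with variance $3/4$, so $\phi_\eta(s)\ge5/8$ on $[-1,1]$. Condition 1 holds for large $n$ because $t_n\to0$, and Condition 2 follows from (B.1).

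To check (7), write $\rho=\rho_1$ if $\ell=1$ and $\rho=\rho_2$ otherwise. By (B.1), $Ee^{\rho(V)/(2b)}\le C$. Jensen's inequality gives $\log Ee^{\lambda\rho(V)}\le Cb\lambda$ for $\lambda\le1/(2b)$. For larger $\lambda$, the bound $\rho(V)\le m$ gives
$$\log Ee^{\lambda\rho(V)}\le m\lambda\le m(2b)^{a-1}\lambda^a .$$
The coefficient $m(2b)^{a-1}$ equals $8\cdot2^{a-1}c_1^a$ if $\ell\ne1$ and $320\cdot2^{a-1}c_1^{a+1}$ if $\ell=1$. Choose $c_1$ so that it is at most $L/2$.

By (B.1), a median of $V$ is $O(b)$. Subtract it from $V$ and add it to $f_0$. This secures Condition 3, leaves $\theta$ and the data unchanged, and adds at most $Cb\lambda$ to the bounds above. Since $b\to0$, both specifications belong to $\mathcal P_\ell$ for large $n$.

*Step 4: indistinguishability.* Let $q$ be the convolution of $p$ with the law of $\eta$. Since $g_u(\cdot-u)=p+\mu_u(\cdot-u)$, every conditional density of $Y$ under either specification is within $L^1$ distance $D_n$ of $q$, where
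$$D_n=\sup_u\|\mu_u\|_{L^1}\quad(\ell=0),\qquad D_n=\sup_u\|\mu_u*\gamma\|_{L^1}\quad(\ell=1,2).$$
For $\ell=0$, we have $D_n\le\zeta_N+Ce^{-8N}=o(1/n)$.

For $\ell=1,2$, we use Bernstein's inequality: an entire function $f$ of exponential type $\tau$ that is integrable on $\mathbb R$ satisfies $\|f'\|_{L^1}\le\tau\|f\|_{L^1}$ (Boas, 1954, Chapter 11). It gives $\|\gamma^{(N)}\|_{L^1}\le4^N$. Expand $\gamma(y-v)$ in powers of $v$ up to degree $N-1$. The polynomial part integrates to zero against $\mu_u$, and the remainder has $L^1(dy)$ norm at most $(4|v|)^N/N!$.

For large $n$, we have $\int|k_u|\le\zeta_N\le1$. Moreover, $\int_{J^c}|v|^Np(v)\,dv\le b^NN!$ and $N!\ge(N/e)^N$. Thus
$$D_n\le\sup_u\int\frac{(4|v|)^N}{N!}|\mu_u(v)|\,dv\le\Big(\frac{4e\max_{v\in I}|v|}{N}\Big)^N+C(4b)^N .$$
For $\ell=1$, this is at most $C(e/5)^N=o(1/n)$. For $\ell=2$, it is at most $C(4eb)^N=n^{-2+o(1)}$.

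In every case, the laws of the sample under the two specifications have total variation distance at most $nD_n\to0$. Their effects differ by $t_n$. Hence every estimator errs by at least $t_n/2$ with probability at least $(1-nD_n)/2$ under one of them. Since $t_n$ has the order of $r_{n,\ell}$, the proof is complete. ∎
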